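# A Generalization Bound for Nearly-Linear Networks up to the Overfitting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study depth-$L$ LeakyReLU networks with negative slope $1-\epsilon$, trained by gradient flow for time $t$ on $m$ whitened examples in dimension $d$. Golikov (2024) gave a generalization bound for such networks that can be evaluated before training. Its penalty for nonlinearity does not decrease with $m$, and it either grows doubly exponentially in $t$ or blows up in finite time. We prove an *a priori* bound of order $(1+\epsilon t^{L/2})\sqrt{d/m}$, up to a logarithm, for every $\epsilon\in[0,1]$ and with no assumption on the trajectory. For two layers the bound stays non-vacuous until $t\approx\sqrt{m/d}/\epsilon$. We prove that this is optimal up to logarithmic factors: by that time, gradient flow can memorize random labels.

## 1 Introduction

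A wide network can fit arbitrary labels (Zhang et al., 2017), so a useful generalization bound has to take training into account. Most bounds do so by measuring the trained weights. An *a priori* bound instead predicts the gap between test and training error from the architecture, the initialization and the training time.

Golikov (2024) obtained such a bound for networks whose activation is $\epsilon$-close to the identity. For a fixed initialization and margin, it is informative up to time $O(\ln\ln(1/\epsilon))$ with two layers, and up to time $O(1)$ with more. Collecting more data does not extend this time. We ask *for how long a nearly-linear network is guaranteed to generalize.*

**Idea.** A network is the sum of a linear function and a remainder proportional to $\epsilon$. We pay for the linear function by its dimension. We pay for the remainder by its ability to correlate with noise, which is smaller than its size by a factor $\sqrt{d/m}$. This only requires bounds on the weight norms, so we never have to compare a nonlinear trajectory with a linear one.

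**Contributions.** Theorem 5.1 is an explicit a priori bound for all depths and slopes, including ReLU. Theorem 5.2 is a two-layer version that needs only the spectral norms and the loss at initialization. Theorem 5.3 is a matching lower bound for gradient flow itself. Together, the last two identify the worst-case overfitting time of two-layer networks as $\sqrt{m/d}/\epsilon$, up to logarithms.

## 2 Comparison to previous work

Two results are closest to ours.

- Golikov's main theorem bounds the gap by $O(\sqrt{pd/m})+\Delta(t)\epsilon^\kappa/\gamma$. Here $p$ is the floating point precision, $\kappa\in\{1,2\}$, and $\gamma$ is the margin.
- Wang and Ma (2022) bound the square-loss gap of a homogeneous network through a cumulative training loss. That quantity is at most $t/2$, so their method gives an a priori rate $(1+t)^{L/2}\sqrt{d/m}$ on whitened inputs.

The table shows the order of the time up to which each approach is informative. Logarithms are suppressed in the last two rows.

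| | $L=2$ | $L\ge3$ |
|---|---|---|
| Golikov (2024) | $\ln\ln(1/\epsilon)$ | $1$ |
| Method of Wang and Ma (2022) | $\sqrt{m/d}$ | $(m/d)^{1/L}$ |
| Theorems 5.1 and 5.2 | $\sqrt{m/d}/\epsilon$ | $\max\{\epsilon^{-1},(m/(d\epsilon^2))^{1/L}\}$ |
| Limit for any bound (Theorem 5.3) | $\sqrt{m/d}/\epsilon$ | not determined here |

**Advantages.**

1. At any fixed time and slope, our bound tends to zero as $m\to\infty$. It therefore applies after the network has begun to use its nonlinearity.
2. We drop Golikov's assumption that the projected loss stays below its initial value, and we work in exact arithmetic.
3. For $\epsilon\ll1$ our time range exceeds both earlier ones. For $\epsilon=1$ it agrees with that of Wang and Ma, and Theorem 5.3 shows that it cannot be substantially improved for two layers.

**Disadvantages.**

1. We prove optimality only for $L=2$, in the worst case over distributions and initializations.
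2. For $L\ge3$ we give two estimates. One depends on the initial stable ranks of the hidden layers. The other does not, but retains a term of order $\epsilon^2$ that does not decay with $m$.
3. Our penalty is of order $\epsilon\sqrt{d/m}$. Golikov's $\epsilon^2$ penalty can be smaller when $\epsilon$ or $t$ is very small.
4. At the sample size of MNIST, our constants still require small $\epsilon$ (Section 6).

## 3 Related work

**Norm-based bounds.** We use the layer peeling of Neyshabur et al. (2015); see also Golowich et al. (2018). The recent preprint arXiv:2612.08890 gives a width-free bound whose dependence on Frobenius norms scales well with depth. For deep networks with $\epsilon$ near one, it may be preferable to our Lemma 7.2. Daniely and Granot (2024) and Lei and Xie (2026) bound two-layer networks through the distance from initialization, with logarithmic dependence on width. Lemma 7.3 yields a LeakyReLU analogue with no dependence on width.

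**Norms along the trajectory.** Polynomial growth of norms under gradient flow appears in E and Wojtowytsch (2020) and Wang and Ma (2022). We also use the balance identities of Du et al. (2018) and the approximate balancedness of Arora et al. (2019). The ratio argument in Section 7.2 appears, for linear networks, in arXiv:2612.07630.

**Memorization and overfitting time.** Bubeck et al. (2020) study the weight size needed to memorize, and Lei and Xie (2026) give lower bounds on Rademacher complexity. Such results do not say when gradient flow reaches a memorizing network. Montanari and Urbani (2025) study this time in a differently parameterized model. They prove that overfitting cannot occur too early, and they predict its onset by non-rigorous dynamical mean field theory.

Our lower bound uses two known devices: symmetric initialization (Chizat et al., 2019), and the approximation of a high-dimensional kernel by a linear kernel plus a multiple of the identity (El Karoui, 2010). Our dynamics are not lazy, since the output weights grow by an arbitrarily large factor.

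## 4 Our approach

**Upper bound.** Put $\eta=\epsilon/2$ and $c=1-\eta$, so that the activation is $\phi(z)=cz+\eta|z|$. Write $W_{l:k}=W_l\cdots W_k$, with empty products equal to the identity. If $z_l(x)$ is the preactivation of layer $l$, unrolling the network gives

$$f_\theta(x)=c^{L-1}W_{L:1}x+N_\theta(x),\qquad N_\theta(x)=\eta\sum_{l=1}^{L-1}c^{L-1-l}W_{L:l+1}|z_l(x)|. \tag{1}$$

We cover the first term by a net in $\mathbb R^d$, so the weight norms enter it only through a logarithm. We bound the Rademacher complexity of $N_\theta$ separately.

**Lower bound.** On random labels, the nonlinear part of the tangent kernel acts as $\epsilon^2d/(4m)$ times the identity, multiplied by $\|W_2\|^2$. The two layers then amplify each other at a rate of order $\epsilon\sqrt{d/m}$. We construct an explicit approximate trajectory with this behavior and show that every solution of the nonsmooth flow follows it.

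## 5 Main result

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, and $[\cdot]$ for the indicator of a statement. On $\mathbb R^m$ we use $\langle p,q\rangle_m=p\cdot q/m$ and the associated norm $\|\cdot\|_m$. We set $\omega=\sqrt{d/m}$.

### 5.1 Setup

We work in the setting of Golikov (2024).

**Model.** Let $L\ge2$, $h_0(x)=x$, $z_l=W_lh_{l-1}$ and $h_l=\phi(z_l)$. The output is $f_\theta=W_Lh_{L-1}\in\mathbb R$. The widths are arbitrary. The initialization is independent of the data and satisfies
$$\|W_l(0)\|\le\beta,\qquad \|W_l(0)\|_F\le\rho_l\beta,$$
with $\beta>0$ and $\rho_l\ge1$. One can always take $\rho_1=\sqrt d$.

**Data.** The examples $(x_k,y_k)\in\mathbb R^d\times\{\pm1\}$, $k\le m$, are i.i.d., and $\Sigma=\mathbb E\,xx^\top$ is invertible. Our upper bounds do not need bounded inputs. We assume $m\ge d$, and training is defined whenever $X=(x_1,\dots,x_m)$ has rank $d$. The whitened data $\tilde X=(XX^\top/m)^{-1/2}X$ satisfy $\tilde X\tilde X^\top=mI$.

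**Training.** Let $r=y-f_\theta(\tilde X)\in\mathbb R^m$. Gradient flow on $\frac12\|r\|_m^2$ reads

$$\dot W_l=\frac1m\sum_kr_k\big(S_{l,k}W_{l+1}^\top\cdots S_{L-1,k}W_L^\top\big)\big(S_{l-1,k}W_{l-1}\cdots S_{1,k}W_1\tilde x_k\big)^\top, \tag{2}$$

where $S_{l,k}$ is the diagonal matrix of slopes of $\phi$ at $z_l(\tilde x_k)$. At a kink we allow any slope in $[1-\epsilon,1]$, and any convex combination of the resulting velocities. A *solution* is an absolutely continuous curve satisfying this for almost every $t$. This includes all Clarke subgradient flows.

**Performance measure.** Inference uses $\hat x=\Sigma^{-1/2}x$, and a zero output counts as an error:

$$R(t)=\mathbb P\big(yf_{\theta(t)}(\hat x)\le0\big),\qquad \hat R_\gamma(t)=\frac1m\sum_k\big[y_kf_{\theta(t)}(\hat x_k)<\gamma\big].$$

### 5.2 Generalization bound

Two statistics are available before training:
$$b=\|r(0)\|_m\le1+\rho_1\beta^L,\qquad s=\|\tilde Xy\|/m\le1.$$
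For a norm budget $B\ge0$, define the following functions of $B$:
$$u=\beta+B,\quad U_l=\rho_l\beta+B,\quad P=u^{L-1}U_1,\quad V(B)=u^{L-2}\big((s+P)u+L\eta bU_1\big).$$

**Theorem 5.1.** *Fix $\epsilon\in[0,1]$, $B,\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every solution satisfies, for all $0\le t\le\max(T_1,T_2,T_3)$,*

$$R(t)\le\hat R_\gamma(t)+\Upsilon+\frac{2\min(\Delta_1,\Delta_2)}{\gamma},$$

*where*

$$\Upsilon=\frac\omega8+\sqrt{\frac{d\ln(1+32u^L/\gamma)+\ln(1/\delta)}{2m}},$$

$$\Delta_1=u\Big(\prod_{l=1}^{L-1}(cu+\epsilon U_l)-(cu)^{L-1}\Big)\omega,\qquad \Delta_2=\epsilon(L-1)P\Big(\omega+\frac{\epsilon(L-2)}2\Big),$$

*and*

$$T_1=\frac{2B^2}{b^2},\qquad T_2=\frac{B^2-2L\beta^2-(1+b+L\epsilon P)^{2/L}}{4L^2\epsilon bP},\qquad T_3=\int_0^B\frac{dB'}{V(B')}.$$

A fraction with zero denominator is read as $\infty$ if its numerator is positive, and as $0$ otherwise.

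For two layers the stable rank can be removed.

**Theorem 5.2.** *Let $L=2$, and let $\bar b$ be a deterministic upper bound on $b$. (If $f_{\theta(0)}\equiv0$, one may take $\bar b=1$.) Fix $T>0$ and set $B=\bar b\sqrt{T/2}$. With probability at least $1-\delta$, every solution satisfies, for all $t\le T$,*

$$R(t)\le\hat R_\gamma(t)+\Upsilon+\frac{7\epsilon\,(2\beta^2+\bar b^2T)}{\gamma}\sqrt{\frac{d\ln(em/d)}m}.$$

The next theorem shows that no a priori bound can last much longer.

**Theorem 5.3.** *Let $L=2$, $\epsilon\in(0,1]$ and $\beta>0$, and let $\alpha\ge100$ be an integer. Put $\tau=2\sqrt\alpha/\epsilon$ and fix*

$$T\ge\tau\big(3\ln(1+2\sqrt\tau/\beta)+10\big).$$

*There is a width for which the following holds for all large $d$ and $m=\alpha d$. There exist a distribution with $\|x\|\le1$, and an initialization with $\|W_l(0)\|\le\beta$ and $f_{\theta(0)}\equiv0$, such that with probability at least $0.99$ every solution satisfies*

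$$\hat R_{1/4}(T)\le0.05\qquad\text{and}\qquad R(T)\ge1/2.$$

### 5.3 Choosing the training time

The three times in Theorem 5.1 serve different phases of training. Put $\bar b=1+\rho_1\beta^L$.

**Early phase.** Take $B$ proportional to $\beta$ and use $T_3$. Then $\Delta_1,\Delta_2=O(\beta^L)$. Margins proportional to $\beta^L$, as used by Golikov, therefore remain admissible as $\beta\to0$.

**Nearly-linear phase.** Take $B^2=2L\beta^2+(2+\bar b)^{2/L}+1$. If $\epsilon\le1/(LP)$, then $T_2\ge1/(4L^2\epsilon\bar bP)$. So at every depth the gap is $O(\sqrt{d/m}+\epsilon^2)$ for a time of order $1/\epsilon$, with constants depending only on $L,\beta,\rho_1,\gamma,\delta$. For a linear network the bound holds for all time.

**Late phase.** Take $B=\bar b\sqrt{t/2}$ and use $T_1$ and $\Delta_1$. For fixed $L,\beta,\rho_l,\gamma,\delta$,

$$R(t)-\hat R_\gamma(t)\le O\Big(\big(\sqrt{\ln(2+t)}+\epsilon(1+t)^{L/2}\big)\sqrt{d/m}\Big).$$

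**Overfitting.** Consider $L=2$, $\beta=1$, $\gamma=1/4$, $\delta=0.01$ and zero initial output. Theorems 5.2 and 5.3 give absolute constants $c_0,C_0>0$ such that, for integer $\alpha=m/d\ge C_0\ln(e/\epsilon)$:

- on every instance, the gap is at most $0.1$ for $t\le c_0\sqrt\alpha/(\epsilon\sqrt{\ln\alpha})$;
- on some instance, the gap is at least $0.45$ at $t=C_0(\sqrt\alpha/\epsilon)\ln(\alpha/\epsilon)$.

## 6 Evaluating the bound

**Setup.** We evaluate the formulas at the MNIST sizes considered by Golikov; no network is trained. We take $m=60000$, $L=2$, $\beta=0.001$, $\rho_1=\sqrt d$, $\gamma=0.1$, $\delta=0.05$ and $B=3.001$, so that $T_1\ge18$. If $s\ge1/2$, the aligned linear network of Saxe et al. (2014) has reached 99% of its final output by $t=18$.

| $d$ | Our entire bound on the gap, $t\le18$ | Golikov's counting term alone, $p=32$ ($\kappa=1$ / $\kappa=2$) |
|---|---|---|
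| 49 | $0.061+5.2\,\epsilon$ | 0.095 / 0.134 |
| 196 | $0.122+10.4\,\epsilon$ | 0.190 / 0.269 |
| 784 | $0.243+20.8\,\epsilon$ | 0.380 / 0.538 |

**Observations:**

- For $\epsilon=0.001$, our entire bound is below the earlier counting term in each row.
- For $\epsilon=0.01$, our bound on the gap is below $1/2$ even at $d=784$.
- For $s\ge1/2$, the earlier deviation term at $t=18$ contains a factor larger than $e^{65}$.

## 7 Proof of the main result

We prove the upper bounds here and Theorem 5.3 in Appendix A.

Let $\mathrm{Rad}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_k\sigma_kh(\hat x_k)$, where the $\sigma_k$ are independent uniform signs. Let $\mathbb E_m$ denote the average over the $\hat x_k$. Since $\mathbb E\|\hat x\|^2=d$, linear functions of norm at most one have complexity at most $\omega$. We use three standard consequences of symmetrization and contraction (Mohri et al., 2018, Chapters 3 and 5).

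- **(F1)** With probability at least $1-\delta$, the risk of every $f\in\mathcal F$ is at most its empirical $\gamma$-margin risk plus $2\,\mathrm{Rad}(\mathcal F)/\gamma+\sqrt{\ln(1/\delta)/(2m)}$.
- **(F2)** If $0\in\mathcal H$, the class of sums $\sum_j\lambda_j|h_j|$ with $h_j\in\mathcal H$ and $\sum_j|\lambda_j|\le1$ has complexity at most $2\,\mathrm{Rad}(\mathcal H)$.
- **(F3)** If $g$ is $K$-Lipschitz, then $\mathbb E\sup_{\|v\|\le1}(\mathbb E_m-\mathbb E)\,g(v\cdot\hat x)\le2K\omega$.

### 7.1 Proof of Theorem 5.1

Let $\Theta_B=\{\theta:\|W_l\|\le u,\ \|W_l\|_F\le U_l\text{ for all }l\}$. This set does not depend on the data.

**Lemma 7.1.** *Every solution lies in $\Theta_B$ for $t\le\max(T_1,T_2,T_3)$.*

**Lemma 7.2.** *The class $\mathcal N=\{N_\theta:\theta\in\Theta_B\}$ satisfies $\mathrm{Rad}(\mathcal N)\le\min(\Delta_1,\Delta_2)$.*

The ball of radius $u^L$ in $\mathbb R^d$ has a $\gamma/16$-net of size at most $(1+32u^L/\gamma)^d$. By (1), each $f_\theta$ with $\theta\in\Theta_B$ belongs, for some point $v_0$ of this net, to the class

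$$\mathcal F_{v_0}=\{x\mapsto(v_0+v)\cdot x+N(x):\ \|v\|\le\gamma/16,\ N\in\mathcal N\}.$$

Adding a fixed function does not change the complexity, so $\mathrm{Rad}(\mathcal F_{v_0})\le\gamma\omega/16+\mathrm{Rad}(\mathcal N)$. Apply (F1) to each class and take a union bound over the net. The two lemmas then give the theorem. ∎

### 7.2 Proof of Lemma 7.1

**The time $T_1$.** An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds for almost every $t$, for every choice of slopes, and $\frac d{dt}\frac12\|r\|_m^2=-\|\dot\theta\|^2$. So $\|r\|_m$ is nonincreasing, and Cauchy–Schwarz gives

$$\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\dot\theta\|^2\le b^2t/2. \tag{3}$$

This proves the claim for $T_1$.

**The time $T_3$.** Write each slope matrix in (2) as $cI+\eta S'$ with $\|S'\|\le1$, and expand. For $\theta\in\Theta_B$ we obtain

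$$\dot W_l=c^{L-1}\Lambda_l+E_l,\qquad \Lambda_l=W_{L:l+1}^\top\big(W_{l-1:1}\tilde Xr/m\big)^\top,\qquad \|E_l\|_F\le L\eta\,b\,u^{L-2}U_1. \tag{4}$$

Indeed, the terms of $E_l$ have coefficients summing to $1-c^{L-1}\le L\eta$, and each has Frobenius norm at most $bu^{L-2}U_1$. For $l\ge2$ this follows from Cauchy–Schwarz and $\frac1m\sum_k\|W_1\tilde x_k\|^2=\|W_1\|_F^2$. For $l=1$ it follows from $\|\tilde X\|=\sqrt m$ and $u\le U_1$.

Next, $\|\tilde Xr\|/m\le s+\|f_\theta(\tilde X)\|_m\le s+P$, so $\|\dot W_l\|_F\le V(B)$ on $\Theta_B$. Let $\varrho(t)=\max_l\|W_l(t)-W_l(0)\|_F$. Since $\theta(t)\in\Theta_{\varrho(t)}$, we have $\dot\varrho\le V(\varrho)$ almost everywhere. Integrating gives $\varrho(t)\le B$ for $t\le T_3$.

**The time $T_2$.** Put
$$M=\max_l\|W_l\|,\qquad \nu=\max_l\|W_lW_l^\top-W_{l+1}^\top W_{l+1}\|.$$
We first show that

$$M^2\le\|W_{L:1}\|^{2/L}+2L\nu. \tag{5}$$

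We may assume $M^2>2L\nu$. Squared spectral norms of adjacent layers differ by at most $\nu$, so $\|W_L\|^2\ge M^2-L\nu$. Consider the row vectors $p_l=W_{L:l}$, with $p_{L+1}=1$. For $l<L$,

$$\|p_l\|^2\ge\|p_{l+1}W_{l+1}^\top\|^2-\nu\|p_{l+1}\|^2,\qquad \|p_{l+1}W_{l+1}^\top\|\,\|p_{l+2}\|\ge\|p_{l+1}\|^2.$$

The ratio $\|p_l\|^2/\|p_{l+1}\|^2$ equals $\|W_L\|^2$ at $l=L$, and by these inequalities it drops by at most $\nu$ when $l$ decreases by one. All $L$ ratios are therefore at least $M^2-2L\nu$. Multiplying them gives (5).

Now assume $T_2>0$, so that $M(0)\le\beta<B$. By homogeneity, $\frac d{dt}\|W_l\|_F^2=2\langle r,f_\theta(\tilde X)\rangle_m$ for every $l$. Hence $\|W_l\|_F^2\le\rho_l^2\beta^2+\|W_L\|^2$, and $\theta\in\Theta_B$ as long as $M\le B$.

Since $\Lambda_lW_l^\top=W_{l+1}^\top\Lambda_{l+1}$, only the terms $E_l$ in (4) change $\nu$. So, until $M$ first reaches $B$,
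$$\nu(t)\le\beta^2+2L\epsilon bPt.$$
Replacing the activations by the identity one at a time gives $|f_\theta(x)-W_{L:1}x|\le L\epsilon u^{L-1}\|W_1x\|$. By whitening,
$$\|W_{L:1}\|=\|W_{L:1}\tilde X\|_m\le1+b+L\epsilon P.$$
Substituting both bounds into (5) shows that $M$ cannot reach $B$ before $T_2$. ∎

### 7.3 Proof of Lemma 7.2

**The estimate $\Delta_1$.** Let $C_l$ be the complexity of the class of functions $v\cdot(h_l(x)-c^lW_{l:1}x)$, with $\|v\|\le1$ and $\theta\in\Theta_B$. The functions $v\cdot h_l$ then have complexity at most $H_l:=C_l+(cu)^l\omega$. We have

$$h_l-c^lW_{l:1}x=cW_l\big(h_{l-1}-c^{l-1}W_{l-1:1}x\big)+\eta|W_lh_{l-1}|.$$

The rows $w_j$ of $W_l$ satisfy $\sum_j|v_j|\|w_j\|\le U_l$. By (F2), $C_l\le cuC_{l-1}+\epsilon U_lH_{l-1}$, that is, $H_l\le(cu+\epsilon U_l)H_{l-1}$. Since $H_0=\omega$, we get $\mathrm{Rad}(\mathcal N)\le uC_{L-1}\le\Delta_1$.

**The estimate $\Delta_2$.** Let $N'_\theta(x)=\eta c^{L-2}\sum_{l<L}W_{L:l+1}|W_{l:1}x|$. Since $\|W_{L:l+1}\|\,\|W_{l:1}\|_F\le P$, (F2) bounds the complexity of these functions by $\epsilon(L-1)P\omega$.

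Applying (1) to the first $l$ layers gives $\|z_l-c^{l-1}W_{l:1}x\|\le\eta(l-1)u^{l-1}\|W_1x\|$. Therefore

$$|N_\theta(x)-N'_\theta(x)|\le\tfrac18\epsilon^2(L-1)(L-2)u^{L-1}\|W_1x\|.$$

For a standard Gaussian vector $g$, we have $\|Wx\|=\sqrt{\pi/2}\;\mathbb E_g|W^\top g\cdot x|$ and $\mathbb E\|W^\top g\|\le\|W\|_F$. So (F3) gives

$$\mathbb E\sup_{\|W\|_F\le U_1}\mathbb E_m\|W\hat x\|\le\sqrt{\pi/2}\,(1+2\omega)U_1\le4U_1.$$

The differences $N_\theta-N'_\theta$ thus have complexity at most $\frac12\epsilon^2(L-1)(L-2)P$. Adding the two contributions gives $\Delta_2$. ∎

### 7.4 Proof of Theorem 5.2

We use the following lemma, proved in Appendix B.

**Lemma 7.3.** *The class $\mathcal G=\{x\mapsto\operatorname{sgn}(w\cdot x)\,v\cdot x:\ w\in\mathbb R^d,\ \|v\|\le1\}$, with $\operatorname{sgn}0=1$, satisfies $\mathrm{Rad}(\mathcal G)\le7\omega\sqrt{\ln(em/d)}$.*

By (3), $\|W_2\|\le u$ and $\|W_1-W_1(0)\|_F\le B$ for $t\le T$. For any vectors $w,h$,

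$$|(w+h)\cdot x|-|w\cdot x|=\int_0^1\operatorname{sgn}\big((w+\xi h)\cdot x\big)\,h\cdot x\,d\xi.$$

Applying this to each row shows that $W_2(|W_1x|-|W_1(0)x|)$ lies in $uB$ times the closed convex hull of $\mathcal G$. The functions $W_2|W_1(0)x|$ are linear in $W_2$, so their complexity is at most $u\|W_1(0)\|_F/\sqrt m\le u\beta\omega$.

Hence the functions $N_\theta=\eta W_2|W_1x|$ have complexity at most $\frac72\epsilon u^2\omega\sqrt{\ln(em/d)}$. The net argument of Section 7.1 and the inequality $u^2\le2\beta^2+\bar b^2T$ finish the proof. ∎

## 8 Conclusion

The a priori cost of nonlinearity is polynomial in the training time, proportional to $\epsilon$, and vanishes with the sample size. For two layers, the resulting guarantee lasts until gradient flow can actually overfit, up to logarithmic factors. Whether the times we obtain for $L\ge3$ are optimal remains open.

## Appendix A. Proof of Theorem 5.3

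The width is $2n$. Constants $C$ may depend on $\alpha,\epsilon,\beta,T$, but not on $n$ or $d$. Limits are taken as $d\to\infty$ and then $n\to\infty$. We write $o(1)$ for a quantity that tends to zero in probability in this limit, with vectors in $\mathbb R^m$ measured in $\|\cdot\|_m$.

### A.1 Construction

**Data.** Let $x=g/(2\sqrt d)$, where $g\sim N(0,I_d)$ is conditioned on $\|g\|\le2\sqrt d$. Let $y$ be an independent uniform sign. Every classifier has risk at least $1/2$.

The conditioning changes the law of the sample by a vanishing amount in total variation. We may therefore take $G=(g_1,\dots,g_m)$ to be standard Gaussian. Moreover, $\Sigma^{-1/2}x=g/\sigma$ for a constant $\sigma\le1$. By homogeneity, it suffices to bound the margin risk at the points $g_i$.

Set
$$\Sigma_G=GG^\top/m,\qquad Z=\Sigma_G^{-1/2}G=\tilde X,\qquad \Pi=Z^\top Z/m,\qquad \Pi'=G^\top Z/m=Z^\top\Sigma_G^{1/2}Z/m.$$
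The matrix $\Pi$ is an orthogonal projection of rank $d$. In this appendix, $z_i$ denotes the $i$-th column of $Z$.

With probability tending to one, the spectrum of $\Sigma_G^{1/2}$ lies in $[0.89,1.11]$ and, uniformly in $i,k$,

$$\frac{z_i\cdot z_k}d-[i=k]\to0,\qquad \frac{g_i\cdot g_k}d-[i=k]\to0,\qquad \frac{g_i\cdot z_k}d-\mu[i=k]\to0, \tag{6}$$

where $\mu=\min(1,\operatorname{tr}\Sigma_G^{1/2}/d)\in[0.89,1]$.

The spectral claim holds because the singular values of $G/\sqrt m$ lie within $\alpha^{-1/2}+o(1)$ of one (Vershynin, 2018, Section 7.3). For (6), each of the three matrices of inner products, divided by $d$, is symmetric, has bounded norm, and has a law invariant under orthogonal conjugation. By concentration on the sphere and polarization, such a matrix $M$ is entrywise within $O(\sqrt{\ln m/m})$ of $(\operatorname{tr}M/m)I$. It remains to note that $(\operatorname{tr}\Sigma_G^{1/2}/d)^2\le\operatorname{tr}\Sigma_G/d\to1$.

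From now on we condition on such a $G$. All estimates are uniform in it.

**Initialization.** Draw $o_1,\dots,o_n\sim N(0,I_d/d)$ independently. The neuron $\nu=(j,\pm)$ starts with input and output weights

$$w_{j,\pm}(0)=\tfrac\beta2o_j,\qquad a_{j,\pm}(0)=\pm\beta/\sqrt{2n}.$$

Then $f_{\theta(0)}\equiv0$, $\|W_2(0)\|=\beta$, and $\|W_1(0)\|\to\beta/\sqrt2$ in probability.

Put $\xi_j=Z^\top o_j$ and $D_j=\operatorname{diag}(c+\eta\operatorname{sgn}\xi_j)$, with entries $\xi_{ij}$ and $D_{ij}$. Define $\xi'_j$ and $D'_j$ in the same way with $G$ in place of $Z$. The pairs $(\xi_j,\xi'_j)$ are independent centered Gaussian vectors whose covariances are the inner products in (6).

### A.2 The limiting dynamics

Let
$$\lambda=\eta^2/\alpha=\tau^{-2},\qquad (p_1,\lambda_1)=(1/\alpha,\ c^2+\lambda),\qquad (p_2,\lambda_2)=(1-1/\alpha,\ \lambda).$$
Consider the system

$$r_k=1-A\lambda_kq_k,\qquad \dot q_k=Ar_k,\qquad \dot A=\sum_{k=1}^2p_k\lambda_kr_kq_k,\qquad A(0)=\beta,\quad q_k(0)=0. \tag{7}$$

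**Lemma A.1.** *The solution of (7) exists for all time and satisfies $p_1r_1(T)^2+p_2r_2(T)^2\le e^{-8}$.*

*Proof.* In the variables $A$ and $v_k=\sqrt{p_k\lambda_k}\,q_k$, the system is the gradient flow of $\ell=\frac12\sum_kp_kr_k^2$, where $r_k=1-Av_k\sqrt{\lambda_k/p_k}$. So the solution is global. It satisfies $A^2=\beta^2+v_1^2+v_2^2$. Also $v_k\ge0$, because $\dot v_k>0$ at $v_k=0$.

Let $t_1$ be the first time at which $r_2=1/2$. Before $t_1$ we have $\dot v_2\ge(0.49/\tau)\sqrt{\beta^2+v_2^2}$, so $v_2\ge\beta\sinh(0.49t/\tau)$. We also have $v_2^2\le Av_2\le\tau$ there. Hence $t_1\le3\tau\ln(1+2\sqrt\tau/\beta)$.

We claim that $A^2\ge0.4\tau$ for all $t\ge t_1$. The variable $v_1$ increases only when $r_1>0$, and $\lambda_1\ge\eta^2=\alpha\lambda$. So at all times $v_1^2\le\sqrt{p_1/\lambda_1}\le\tau/100$. Whenever $r_2\le1/2$, we have $A^2\ge Av_2\ge0.49\tau$. During any later interval on which $r_2>1/2$, the variable $v_2$ increases, so $A^2$ loses at most $\tau/100$. This proves the claim.

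For $t\ge t_1$ we obtain $\dot\ell\le-\dot v_1^2-\dot v_2^2\le-2\lambda A^2\ell\le-0.8\ell/\tau$. Since $2\ell(0)=1$ and $T-t_1\ge10\tau$, the lemma follows. ∎

### A.3 An approximate trajectory

Define

$$q=q_1\Pi y+q_2(I-\Pi)y,\qquad \bar r=r_1\Pi y+r_2(I-\Pi)y,\qquad K=c^2\Pi+\lambda I.$$

Then $\bar r=y-AKq$ and $\dot q=A\bar r$. The approximate trajectory $\bar\theta$ is

$$\bar a_{j,\pm}=\pm\frac A{\sqrt{2n}},\qquad \bar w_{j,\pm}=\frac\beta2o_j\pm\frac{ZD_jq}{m\sqrt{2n}}.$$

It starts at $\theta(0)$, and its preactivations on $Z$ are $\frac\beta2\xi_j\pm\Pi D_jq/\sqrt{2n}$.

For two layers, (2) is affine in the slopes. So the flow reads $\dot\theta=J^*r$, where $J$ is the Jacobian of $\theta\mapsto f_\theta(Z)$ for some admissible slopes, and $J^*$ is its adjoint for $\langle\cdot,\cdot\rangle_m$. Let $\bar J$ be such a Jacobian at $\bar\theta$. We track three errors:

$$\chi=y-f_{\bar\theta}(Z)-\bar r,\qquad \zeta=\dot{\bar\theta}-\bar J^*\bar r,\qquad \psi=\frac1m\sum_{i,\nu}(\bar a_\nu\bar r_i)^2\big[|\bar w_\nu\cdot z_i|\le|\bar a_\nu\bar r_i|\big].$$

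They measure the error in the output, the error in the velocity, and the mass near the kinks.

**Lemma A.2.** *Uniformly in $t\le T$, we have $\mathbb E(\|\chi\|_m^2+\|\zeta\|^2+\psi)\to0$. Moreover, with $\vartheta=\frac2\pi\mu\arcsin\mu$,*
$$f_{\bar\theta}(G)=A(c^2\Pi'+\vartheta\lambda I)q+o(1).$$

*Proof.* Each of $q$, $\bar r$, $\Pi D_jq$ and $\Pi'D_jq$ has the form $My$, where $M$ is independent of $y$ and $\|M\|\le C$. Such a vector has bounded norm $\|\cdot\|_m$, and its entries have bounded fourth moments. For a matrix $N$ and a vector $p$ independent of $y$,

$$\mathbb E_y\|NMy\|_m^2\le\frac{C\|N\|_F^2}m,\qquad \mathbb E_y\langle p,My\rangle_m^2\le\frac{C\|p\|_m^2}m,\qquad \operatorname{Var}_y\langle y,My\rangle_m\le\frac Cm. \tag{8}$$

*Kinks.* Let $I_j\in\{0,1\}^m$ indicate the indices $i$ with
$$\tfrac\beta2|\xi_{ij}|\le\big(|(\Pi D_jq)_i|+A|\bar r_i|\big)/\sqrt{2n}.$$
Splitting according to whether $|\xi_{ij}|\le n^{-1/4}$, and using Markov's inequality, shows that each such event has probability at most $Cn^{-1/4}$. By Cauchy–Schwarz,

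$$\mathbb E\|I_j\odot\bar r\|_m^2+\mathbb E\|I_j\odot\Pi D_jq\|_m^2\le Cn^{-1/8}. \tag{9}$$

At all other indices, both neurons $(j,\pm)$ have slope $D_{ij}$ and contribute nothing to $\psi$. In particular, $\mathbb E\psi\to0$.

*Outputs.* Subtracting the outputs of the two neurons in each pair gives

$$f_{\bar\theta}(Z)=AK_nq+\text{error},\qquad K_n=\frac1n\sum_jD_j\Pi D_j.$$

The error is entrywise at most $\frac An\sum_jI_j\odot|\Pi D_jq|$, so it vanishes in mean square by (9).

We have $(K_n)_{ik}=\Pi_{ik}\Gamma_{ik}$, where $\Gamma_{ik}=\frac1n\sum_jD_{ij}D_{kj}$ has variance at most $1/n$. The signs of two centered Gaussians with correlation $\varkappa$ have covariance $\frac2\pi\arcsin\varkappa$. So (6) gives $\mathbb E\Gamma_{ik}\to c^2+\eta^2[i=k]$ uniformly. Since $\sum_{i,k}\Pi_{ik}^2=d$ and $\Pi_{ii}\to1/\alpha$, we get $\mathbb E\|K_n-K\|_F^2/m\to0$. By (8), $\mathbb E\|\chi\|_m^2\to0$.

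The same argument applies on $G$, with $\xi'_j$ and $\Pi'D_jq$ in the definition of $I_j$, and with the matrix $\frac1n\sum_jD'_j\Pi'D_j$. Here $\|\Pi'\|_F^2\le Cd$, $\Pi'_{ii}-\mu/\alpha\to0$, and $\mathbb E D'_{ij}D_{kj}$ is asymptotically $c^2+\eta^2[i=k]\frac2\pi\arcsin\mu$. This gives the formula for $f_{\bar\theta}(G)$.

*Input weights.* We have $\dot{\bar w}_{j,\pm}=\bar a_{j,\pm}ZD_j\bar r/m$. The corresponding block of $\zeta$ therefore has norm at most $|\bar a_{j,\pm}|\,\|I_j\odot\bar r\|_m$. The sum of the squares vanishes in expectation by (9).

*Output weights.* The corresponding entry of $\bar J^*\bar r$ is

$$\frac\beta2\langle\bar r,\phi(\xi_j)\rangle_m\pm\frac{\langle\bar r,D_j\Pi D_jq\rangle_m}{\sqrt{2n}},$$

up to an error of at most $C\|I_j\odot\Pi D_jq\|_m/\sqrt n$, which (9) controls. By (8),

$$\mathbb E\sum_j\langle\bar r,\phi(\xi_j)\rangle_m^2\le Cn/m\to0. \tag{10}$$

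It remains to show that $\langle\bar r,D_j\Pi D_jq\rangle_m\to\dot A$ in $L^2$. By (8), we may replace this quantity by its mean over $y$, which is

$$\frac1m\operatorname{tr}\Big(\big(r_1q_1\Pi+r_2q_2(I-\Pi)\big)D_j\Pi D_j\Big).$$

The two traces involved satisfy, in $L^2$,

$$\frac1m\sum_i\Pi_{ii}D_{ij}^2\to\frac{c^2+\eta^2}\alpha=p_1\lambda_1+p_2\lambda_2,\qquad \frac1m\sum_{i,k}\Pi_{ik}^2D_{ij}D_{kj}\to\frac{c^2}\alpha+\frac{\eta^2}{\alpha^2}=p_1\lambda_1.$$

Their means converge as above. For the variances, summands with disjoint sets of indices are asymptotically uncorrelated, uniformly, by (6). Pairs of summands that share an index have total weight $O(1/m)$, since $\sum_k\Pi_{ik}^2\le1$. The limit is thus $\sum_kp_k\lambda_kr_kq_k=\dot A$. ∎

### A.4 Every solution follows the approximate trajectory

Put $\tilde\theta=\theta-\bar\theta$, with components $\tilde a_\nu$ and $\tilde w_\nu$. Let $E=\|\tilde\theta\|$ and $F=f_\theta(Z)-f_{\bar\theta}(Z)$.

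**Lemma A.3.** *Every solution satisfies*

$$\sup_{t\le T}E^2+\int_0^T\|F\|_m^2\,dt\le C\int_0^T\big(\|\chi\|_m^2+\|\zeta\|^2+\psi\big)\,dt=o(1).$$

*Proof.* Write $p=w_\nu\cdot z_i$ and $\bar p=\bar w_\nu\cdot z_i$, and let $\sigma,\bar\sigma$ be the slopes used in $J,\bar J$. Then

$$(J\tilde\theta-F)_i=\sum_\nu\Big(\tilde a_\nu\sigma(p-\bar p)+\bar a_\nu\big(\sigma(p-\bar p)-\phi(p)+\phi(\bar p)\big)\Big),$$

$$(\bar J\tilde\theta-F)_i=\sum_\nu\Big(\tilde a_\nu\big(\phi(\bar p)-\phi(p)\big)+\bar a_\nu\big(\bar\sigma(p-\bar p)-\phi(p)+\phi(\bar p)\big)\Big).$$

The factors multiplying $\bar a_\nu$ vanish if $|p-\bar p|<|\bar p|$, and they are always at most $|p-\bar p|$ in absolute value. Both expressions are therefore bounded in absolute value by $Q_i+H_i$, where

$$Q_i=\sum_\nu|\tilde a_\nu||\tilde w_\nu\cdot z_i|,\qquad H_i=\sum_\nu|\bar a_\nu||\tilde w_\nu\cdot z_i|\big[|\tilde w_\nu\cdot z_i|\ge|\bar w_\nu\cdot z_i|\big].$$

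Cauchy–Schwarz and whitening give $\|Q\|_m\le E^2$ and $\|H\|_m\le AE$.

For $a,h,k\ge0$ we have $ah[h\ge k]\le h^2+a^2[k\le a]$, as one sees by considering $h\ge a$ and $h<a$. Taking $a=|\bar a_\nu\bar r_i|$, $h=|\tilde w_\nu\cdot z_i|$ and $k=|\bar w_\nu\cdot z_i|$, and summing, gives
$$\langle|\bar r|,H\rangle_m\le E^2+\psi.$$

Finally, $r-\bar r=\chi-F$ and $\|r\|_m+\|\bar r\|_m\le C$. Hence, for almost every $t$,

$$\begin{aligned}\tfrac12\tfrac d{dt}E^2&=\langle r,J\tilde\theta\rangle_m-\langle\bar r,\bar J\tilde\theta\rangle_m-\zeta\cdot\tilde\theta\\&\le\langle\chi-F,F\rangle_m+\langle|r|+|\bar r|,Q\rangle_m+\langle|F|+|\chi|+2|\bar r|,H\rangle_m+E\|\zeta\|\\&\le-\tfrac12\|F\|_m^2+C\big(E^2+\|\chi\|_m^2+\|\zeta\|^2+\psi\big).\end{aligned}$$

Since $E(0)=0$, Grönwall's inequality and Lemma A.2 finish the proof. ∎

### A.5 The margins at time $T$

Because $n\to\infty$, closeness of the weights does not by itself give closeness of the outputs. Let $\Phi_Z=\sum_\nu\tilde a_\nu(T)\phi(Z^\top w_\nu(0))$, and define $\Phi_G$ likewise. By (3), $\|W_1(T)-W_1(0)\|_F\le C$. Since $\phi$ is 1-Lipschitz and $\|Z\|,\|G\|\le C\sqrt m$, at time $T$ we have

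$$\|f_\theta(Z)-f_{\bar\theta}(Z)-\Phi_Z\|_m+\|f_\theta(G)-f_{\bar\theta}(G)-\Phi_G\|_m\le CE=o(1). \tag{11}$$

Thus $r(T)=\bar r(T)-\Phi_Z+o(1)$. By (10), $\langle\bar r(T),\Phi_Z\rangle_m=o(1)$, so

$$\|r(T)\|_m^2=\|\bar r(T)\|_m^2+\|\Phi_Z\|_m^2+o(1).$$

The loss is nonincreasing, and $\bar r$ is $C$-Lipschitz in time. So for every fixed $h\in(0,T)$, Lemma A.3 gives

$$\|r(T)\|_m\le\frac1h\int_{T-h}^T\|r\|_m\,dt\le\|\bar r(T)\|_m+Ch+o(1).$$

It follows that $\Phi_Z=o(1)$.

For fixed $n$, (6) and Chebyshev's inequality show that the $n\times n$ Gram matrices of $(\phi(\xi_j))_j$ and of $(\phi(\xi'_j))_j$, taken in $\langle\cdot,\cdot\rangle_m$, have the same limit as $d\to\infty$. Since $\|\tilde a\|\le C$, we also get $\Phi_G=o(1)$.

Combining (11), Lemma A.2 and the identity $AKq=y-\bar r$ gives

$$f_{\theta(T)}(G)=\vartheta(y-\bar r)+Ac^2q_1\,\frac1mZ^\top(\Sigma_G^{1/2}-\vartheta I)Zy+o(1).$$

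Since $\mu\in[0.89,1]$, we have $\vartheta\in[0.62,1]$ and $\|\Sigma_G^{1/2}-\vartheta I\|\le1/2$. By (8), $\|\Pi y\|_m^2\to p_1$. Also $Ac^2|q_1|\le|1-r_1|$. Lemma A.1 now gives

$$\|f_{\theta(T)}(G)-\vartheta y\|_m\le e^{-4}+\tfrac12\big(0.1+e^{-4}\big)+o(1).$$

This is below $0.08$ with probability tending to one. Every index with $y_if_{\theta(T)}(g_i)<1/4$ contributes an entry of absolute value more than $0.37$. The fraction of such indices is therefore at most $(0.08/0.37)^2<0.05$.

All these estimates hold simultaneously for all solutions. Choose $n$ large and then $d$ large. By Fubini's theorem, some fixed value of $(o_j)$ satisfies $\|W_1(0)\|\le\beta$ and gives the conclusion with probability at least $0.99$ over the sample. ∎

## Appendix B. Proof of Lemma 7.3

Put $\Lambda=\ln(em/d)\ge1$ and $M=1/(4\omega)$, and let $\operatorname{cl}$ denote clipping to $[-M,M]$. We have $(|a|-M)_+\le a^2/(4M)$, and $\operatorname{cl}^2$ is $2M$-Lipschitz. With $S^2=\sup_{\|v\|\le1}\mathbb E_m\operatorname{cl}(v\cdot\hat x)^2$, (F3) gives

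$$\mathbb E\sup_{\|v\|\le1}\mathbb E_m(|v\cdot\hat x|-M)_+\le\frac1{4M}+2\omega=3\omega,\qquad \mathbb E S^2\le1+4M\omega=2.$$

So replacing $v\cdot x$ by $\operatorname{cl}(v\cdot x)$ in $\mathcal G$ costs at most $3\omega$. The Rademacher complexity of the clipped class is at most $\sqrt{\pi/2}$ times its Gaussian complexity, which we now bound.

Fix the sample. By Sauer's lemma, the vectors $w$ produce at most $e^{d\Lambda}$ sign patterns $(s_k)$. For each pattern, consider

$$\sup_{\|v\|\le1}\frac1m\sum_kg_ks_k\operatorname{cl}(v\cdot\hat x_k),$$

where the $g_k$ are independent standard Gaussians. This is an $S/\sqrt m$-Lipschitz function of $g$. By the Sudakov–Fernique inequality, its mean is at most $(\sum_k\|\hat x_k\|^2)^{1/2}/m$. By Gaussian concentration, maximizing over the patterns adds at most $S\sqrt{2d\Lambda/m}$ to the expectation.

Averaging over the sample, we conclude that

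$$\mathrm{Rad}(\mathcal G)\le3\omega+\sqrt{\pi/2}\,\big(1+2\sqrt\Lambda\big)\omega\le7\omega\sqrt\Lambda.\qquad∎$$
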